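# Sharp thresholds for the misconvergence of the inexact Rayleigh quotient iteration for the Hermitian matrix eigenproblem

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the inexact Rayleigh quotient iteration (RQI) can misconverge when its inner residuals have norm at most $\xi\in(0,1)$ and arbitrary directions. Let the Hermitian matrix have eigenvalues $\lambda_1<\lambda_2\leqslant\cdots\leqslant\lambda_n$, and let $\lambda_j<\lambda_{j+1}$ with $j\geqslant2$. Some run started in the invariant subspace of $\lambda_1,\ldots,\lambda_j$ converges to a larger eigenvalue if and only if $\lambda_{j+1}-\lambda_1<G(\xi)(\lambda_j-\lambda_1)$, where $G(\xi)=1+\sqrt2\,\xi+O(\xi^2)$ is given in closed form. Thus, for every $\xi$, there are matrices on which the inexact RQI can reach the largest eigenpair from a vector that the exact RQI takes to the smallest one. This can happen under the uniform positiveness condition of Jia and Wang. We also find the exact constant above which that condition forces correct convergence, whatever the starting vector.

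**Keywords:** eigenvalue, Hermitian matrix, inexact RQI, misconvergence, uniform positiveness condition, spectral gap, invariant cone

**MSC(2000):** 65F15

## 1 Introduction

Suppose that the smallest eigenvalue $\lambda$ of a Hermitian matrix $A\in\mathbb C^{n\times n}$ and its eigenvector $x$ are wanted. The Rayleigh quotient iteration (RQI) solves one shifted linear system per step. For large $A$ the system is solved only up to a residual of norm at most $\xi$, which gives the inexact RQI. For fixed $\xi<1$ this method converges locally at least quadratically [1, 2]. Notay [3] bounded its convergence factor in terms of a special measure of the inner error. He also showed that the exact RQI finds $\lambda$ if the first Rayleigh quotient is below the midpoint of the two smallest eigenvalues.

Jia and Wang [4] drew attention to misconvergence. In their experiment with $\xi=0.99$ and a prescribed residual direction, the method ends at the second eigenpair, which they describe as the usual wrong limit. As a remedy they proposed the uniform positiveness condition, which keeps the component along $x$ of the perturbed right-hand side above a constant $c$. They suggested $c=0.01$ and $\xi=0.1$ as suitable values. Jia [5, 6] later built a local theory for MINRES and Lanczos inner solves on this condition.

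For the exact RQI, much more is known away from $x$. The Parlett–Kahan theorem [7, Theorem 4.9.1] says that the iterates approach an eigenvector or alternate in the limit between the bisectors of two eigenvectors. The regions of convergence are studied in [8], and modifications that control the limit are given in [9, 10]. To our knowledge, the possible limits of the inexact RQI have not been determined, nor has the size of $c$ that rules out failure.

We give a sharp threshold for each question. First, the uniform positiveness condition forces every run to converge to $x$ exactly when $c>c_*(\xi)$, where $c_*(\xi)>1/\sqrt2$ is explicit. Second, and this is the main result, a run started in the invariant subspace below a spectral gap can cross it exactly when the distances of its two ends from $\lambda$ have a ratio less than an explicit $G(\xi)$. For starting vectors in the plane of the first two eigenvectors and near their bisector, this yields the complete list of attainable eigenvalues, for every matrix with simple $\lambda$ and every $\xi\in(0,1)$.

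As in [4], the residual directions are arbitrary. Our guarantees therefore hold for every inner solver. Our examples show what cannot be deduced from the tolerance and the uniform positiveness condition; we do not claim that a particular Krylov solver produces them.

Section 2 recalls the method and determines $c_*(\xi)$. Section 3 constructs runs that cross the narrow gaps, proves that the other gaps cannot be crossed, and gives examples.

We write $\lambda=\lambda_1<\lambda_2\leqslant\cdots\leqslant\lambda_n$ for the eigenvalues and $x=x_1,x_2,\ldots,x_n$ for orthonormal eigenvectors. We put $\mathcal X_j=\operatorname{span}\{x_1,\ldots,x_j\}$ and $S=I-2xx^*$. The reflection $S$ commutes with $A$. The norm is the 2-norm.

## 2 The uniform positiveness condition

### 2.1 The method

**Algorithm 1: The inexact RQI with tolerance $\xi>0$**

- Take a unit vector $u_1$.
- For $k=1,2,\ldots$, put $\theta_k=u_k^*Au_k$, find $w_{k+1}\neq0$ with
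$$(A-\theta_kI)w_{k+1}=v_k:=u_k+\xi_kd_k,\qquad \|d_k\|=1,\quad 0\leqslant\xi_k\leqslant\xi, \tag{2.1}$$
and set $u_{k+1}=w_{k+1}/\|w_{k+1}\|$.

Any sequence $u_1,u_2,\ldots$ satisfying these relations is called a *$\xi$-run*. Let $r_k=(A-\theta_kI)u_k$, and let $\phi_k\in[0,\pi/2]$ be the angle between $u_k$ and $x$. A run *converges to $\lambda_j$* if $\theta_k\to\lambda_j$ and $r_k\to0$. Shifting $A$ or multiplying it by a positive number does not change the runs.

The uniform positiveness condition is
$$|x^*v_k|\geqslant c>0\qquad\text{for all }k. \tag{2.2}$$
This is the form used in [5]. The original form in [4] also requires $x^*v_k$ and $x^*u_k$ to have the same sign. All runs constructed below have this property.

**Theorem 2.1** ([4, Theorem 2.2], in the form of [5, Theorem 2]). *A $\xi$-run that satisfies* (2.2) *obeys, for small $\phi_k$,*
$$\tan\phi_{k+1}\leqslant\frac{2\xi(\lambda_n-\lambda)}{c(\lambda_2-\lambda)}\sin^2\phi_k+O(\sin^3\phi_k).$$

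This gives the rate near $x$ for every $c>0$. It leaves open whether the run comes near $x$.

### 2.2 The sharp constant

Let $s$ be the unique solution in $(1/2,1)$ of the first equation below, and define $c_*$ by the second:
$$\xi^2=\frac{(2s-1)^2(3s+1)}{1-s},\qquad c_*(\xi)=\frac{2s^2}{\sqrt{1-s}}. \tag{2.3}$$
Both right-hand sides increase on $(1/2,1)$, so $c_*(\xi)>1/\sqrt2$.

**Theorem 2.2.** *Let $\xi>0$.*

(a) *If $c>c_*(\xi)$, there is $\kappa<1$, depending only on $\xi$ and $c$, such that every $\xi$-run satisfying* (2.2) *obeys*
$$\frac{\|r_{k+1}\|}{\cos\phi_{k+1}}\leqslant\kappa\,\frac{\|r_k\|}{\cos\phi_k},\qquad k\geqslant1. \tag{2.4}$$
*Every such run converges to $\lambda$, and $\phi_k\to0$.*

(b) *For every $A$ there is a $\xi$-run that satisfies* (2.2) *with $c=c_*(\xi)$ and has $\sin^2\phi_k=s$ for all $k$.*

*Proof.* For $c'>0$ the function
$$D_{c'}(y)=1+\frac{c'^2}{1-y^2}-4c'y$$
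is convex on $[0,1)$. Its derivative vanishes where $s'=1-y^2$ satisfies $c'=2s'^2/\sqrt{1-s'}$. Its minimum is therefore
$$1+\frac{4s'^3}{1-s'}-8s'^2=\frac{(2s'-1)^2(3s'+1)}{1-s'}.$$
This equals $\xi^2$ for $c'=c_*$ and exceeds $\xi^2$ for $c'>c_*$.

(a) Let $\omega_k\in[0,\pi/2]$ be the angle between $v_k$ and $x$. Since $|u_k^*v_k|\leqslant\|v_k\|\cos(\phi_k-\omega_k)$, the triple $(\phi_k,\omega_k,\|v_k\|)$ lies in the compact set
$$\mathcal K=\{(\phi,\omega,m)\in[0,\tfrac\pi2]^2\times[0,\infty):\ m\cos\omega\geqslant c,\ \ 1+m^2-2m\cos(\phi-\omega)\leqslant\xi^2\}.$$
Suppose a point of $\mathcal K$ has $\phi+\omega\geqslant\pi/2$. Decreasing both angles by the same amount gives a point of $\mathcal K$ with $\phi+\omega=\pi/2$. There $c'=m\sin\phi\geqslant c$, and the last constraint reads $D_{c'}(\cos\phi)\leqslant\xi^2$. This is impossible. Hence
$$\kappa:=\max_{\mathcal K}\frac{\sin\phi}{\cos\omega}<1,$$
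and in particular $\cos\phi_k\geqslant\sqrt{1-\kappa^2}$.

Premultiplying (2.1) by $x^*$ gives $\|v_k\|\cos\omega_k=|\lambda-\theta_k|\,\|w_{k+1}\|\cos\phi_{k+1}$. Thus
$$\|r_{k+1}\|\leqslant\|(A-\theta_kI)u_{k+1}\|=\frac{\|v_k\|}{\|w_{k+1}\|}=|\lambda-\theta_k|\,\frac{\cos\phi_{k+1}}{\cos\omega_k}.$$
Since $r_k\perp u_k$, we also have $|\lambda-\theta_k|\cos\phi_k=|x^*r_k|\leqslant\|r_k\|\sin\phi_k$. These two relations prove (2.4), and then $r_k\to0$ and $\theta_k\to\lambda$. Finally, $(\lambda_2-\lambda)\sin^2\phi_k\leqslant\theta_k-\lambda$ gives $\phi_k\to0$.

(b) With $\sin^2\phi=s$, take
$$u_1=x\cos\phi+x_2\sin\phi,\qquad v_1=c_*(x+x_2\cot\phi).$$
Then $\|v_1-u_1\|^2=D_{c_*}(\cos\phi)=\xi^2$. We have $\theta_1-\lambda=(\lambda_2-\lambda)\sin^2\phi$ and $\lambda_2-\theta_1=(\lambda_2-\lambda)\cos^2\phi$, so $(A-\theta_1I)^{-1}v_1$ is a positive multiple of $Su_1$. The run $u_k=S^{k-1}u_1$, $v_k=S^{k-1}v_1$ has the stated properties. $\square$

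For instance, $c_*(0.1)\approx0.787$, and $c_*(\xi)>1$ for $\xi\geqslant0.37$. The next section shows what can happen when $c$ is small.

## 3 The range of misconvergence

From now on $0<\xi<1$. Define
$$\varepsilon=\frac{\sqrt{1+3\xi^2}-1}{3},\qquad \nu=\sqrt{\frac{\varepsilon}{1+\varepsilon}},\qquad G(\xi)=\frac{(1+2\nu)(1-\nu)}{(1-2\nu)(1+\nu)}. \tag{3.1}$$
Then $\xi^2=2\varepsilon+3\varepsilon^2$, $0<\varepsilon<1/3$ and $0<\nu<1/2$. As $\xi\to0$, $G(\xi)=1+\sqrt2\,\xi+O(\xi^2)$.

The proofs use the constants
$$g=1+\varepsilon,\quad \tau=1-3\varepsilon,\quad \alpha=g(1-2\nu),\quad\beta=g(1+2\nu),\quad a=\tau+\alpha,\quad b=\tau+\beta.$$
From $g=1/(1-\nu^2)$, $\varepsilon=g\nu^2$ and $\tau=g(1-4\nu^2)$ we get
$$a=\frac{2(1-2\nu)}{1-\nu}<2<b=\frac{2(1+2\nu)}{1+\nu},\qquad 0<\alpha<\tau<1<\beta,$$
and
$$\frac ba=G(\xi),\qquad a+b=4(1-\varepsilon),\qquad ab=4\tau,\qquad g\tau=1-\xi^2. \tag{3.2}$$

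### 3.1 Gaps that can be crossed

The construction starts from the bisector cycles of the Parlett–Kahan theorem. They are unstable for the exact RQI. The inner residuals can hold a run near such a cycle while slowly exchanging its upper eigenvector for the next one.

**Theorem 3.1.** *Let $2\leqslant i\leqslant j\leqslant n$, and assume that $\lambda_{l+1}-\lambda<G(\xi)(\lambda_l-\lambda)$ for $i\leqslant l<j$. Let $u_1=x\cos\phi_1+x_i\sin\phi_1$ with $|\cos2\phi_1|<\xi$. Then some $\xi$-run from $u_1$ converges to $\lambda_j$ and satisfies* (2.2) *with*
$$c=\min\{\xi,(1-\xi^2)/2\}.$$

*Proof.* Take $\lambda=0$ and work in the real span of the eigenvectors. For unit vectors $z,z'$ put $\theta=z^*Az$. Let $v(z,z')$ be the orthogonal projection of $z$ onto the span of $(A-\theta I)Sz'$. Call the pair $(z,z')$ *good* if
$$z^*(A-\theta I)Sz'>0,\qquad\|v(z,z')\|^2>1-\xi^2,\qquad x^*v(z,z')>\frac{1-\xi^2}{2}.$$
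The good pairs form an open set. For a good pair, $\|v(z,z')-z\|<\xi$, and $v(z,z')=(A-\theta I)w$ for a positive multiple $w$ of $Sz'$. So Algorithm 1 may step from $z$ to $Sz'$. Applying $S$, it may also step from $Sz$ to $z'$.

Let $z=x\cos\phi+e\sin\phi$, where $e\perp x$ is a unit vector and $0<\phi<\pi/2$. Put $K=\|Ae\|^2/(e^*Ae)^2$. Then $\theta=(e^*Ae)\sin^2\phi$ and
$$z^*(A-\theta I)Sz=2\theta\cos^2\phi>0,\qquad\|(A-\theta I)Sz\|^2=(e^*Ae)^2\sin^2\phi\,(K-\sin^2\phi).$$
Consequently
$$\|v(z,z)\|^2=\frac{4\sin^2\phi\cos^4\phi}{K-\sin^2\phi},\qquad x^*v(z,z)=\frac{\|v(z,z)\|^2}{2\cos\phi}. \tag{3.3}$$
Thus $(z,z)$ is good whenever the first quantity in (3.3) exceeds $1-\xi^2$. This holds in two cases.

(i) The vector $e$ is an eigenvector and $|\cos2\phi|<\xi$. Here $K=1$, and the quantity is $\sin^22\phi$.

(ii) We have $e\in\operatorname{span}\{x_l,x_{l+1}\}$ with $i\leqslant l<j$, and $\cos2\phi=\varepsilon$. The Kantorovich inequality and (3.2) give
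$$K\leqslant\frac{(\lambda_l+\lambda_{l+1})^2}{4\lambda_l\lambda_{l+1}}<\frac{(a+b)^2}{4ab}=\frac{(1-\varepsilon)^2}{\tau}.$$
Since $\sin^2\phi=(1-\varepsilon)/2$ and $\cos^2\phi=g/2$, the numerator in (3.3) is $(1-\varepsilon)g^2/2$, and the denominator is less than $(1-\varepsilon)g/(2\tau)$. The quotient exceeds $g\tau=1-\xi^2$.

Now form a path from $u_1$. Keeping $e=x_i$, move $\cos2\phi$ to $\varepsilon$, which is less than $\xi$. Next rotate $e$ from $x_i$ to $x_{i+1}$, and so on up to $x_j$. Finally move $\cos2\phi$ to $-\xi/2$. At every point $z$ of this path, $(z,z)$ is good. By compactness, a sufficiently fine subdivision $z_1=u_1,z_2,\ldots,z_M$ has all pairs $(z_k,z_{k+1})$ good. So $u_k=S^{k-1}z_k$, $k\leqslant M$, is the beginning of a $\xi$-run that satisfies (2.2).

The vector $u_M$ lies in $\operatorname{span}\{x,x_j\}$, and $\pi/4<\phi_M<\pi/2$. For $k\geqslant M$ take $\xi_k=\max\{0,c-\cos\phi_k\}\leqslant\xi$ and $d_k=\pm x$, with the sign of $x^*u_k$, and solve (2.1) in this plane. By induction $|x^*v_k|=\max\{\cos\phi_k,c\}<\sin\phi_k$ and
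$$0<\cot\phi_{k+1}=\frac{|x^*v_k|}{\sin\phi_k}\cot^2\phi_k<\cot^2\phi_k<1.$$
Hence (2.2) continues to hold, and the run converges to $\lambda_j$. $\square$

For $\xi\leqslant\sqrt2-1$ the theorem gives $c=\xi$. No misconvergent run admits a larger constant, because $|x^*v_k|\leqslant\cos\phi_k+\xi\to\xi$.

### 3.2 Gaps that cannot be crossed

The runs above move slowly and involve three eigenvectors at a time. We now show that large jumps and other eigenvectors give no advantage. For this we construct an indefinite quadratic form whose positivity is preserved by every admissible step. Proving such an implication with multipliers is the idea of the S-procedure [11], but no result of that theory is needed.

The constants come from the extreme case of (ii) above. If the three eigenvalues are $0,a,b$ and the Kantorovich bound is attained, the shift is $\tau$ and its distances from them are $\tau,\alpha,\beta$.

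Introduce the polynomials
$$\begin{aligned}
P(t)&=(t-a)(t-b)=t^2-4(1-\varepsilon)t+4\tau,& L(t)&=2\tau-(1-\varepsilon)t,\\
\ell(t)&=g\tau-(1+2\varepsilon)(t-\tau),& E(t)&=\xi^2+2\varepsilon(t-\tau)=9\varepsilon^2+2\varepsilon t,
\end{aligned}$$
and the rational functions
$$p=\frac{L}{2-t},\qquad W=\frac{1-p}{p}=\frac{\varepsilon(6-t)}{L},\qquad\delta=\frac{2\varepsilon tP}{(2-t)^2}.$$
Direct expansion gives
$$p=t-\tau+\frac{P}{2-t}=1-\frac{\varepsilon(6-t)}{2-t},\qquad E=(1-p)^2+\delta. \tag{3.4}$$
Since $\ell=1-(t-\tau)-E$, it follows that
$$\ell=p(1-p)-\delta+\frac{P}{2-t}. \tag{3.5}$$
By (3.4), $p$ decreases on $[0,a]$ from $\tau$ to $\alpha$, and $p(b)=\beta$. In particular $L>0$ and $W>0$ on $[0,a]$. By (3.5), $\ell(b)=\beta(1-\beta)<0$.

On $\Sigma=[0,a]\cup[b,\infty)$ define
$$Q(t)=\begin{cases}p(1-p)-\dfrac{2+p}{1+p}\,\delta,&0\leqslant t\leqslant a,\\[2mm] \ell(t),&t\geqslant b,\end{cases}\qquad R=\ell-Q,\qquad U=1-E-2Q. \tag{3.6}$$
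Thus $Q<0$ and $R=0$ on $[b,\infty)$.

**Lemma 3.2.** *On $[0,a]$ we have*
$$\frac P2\leqslant R\leqslant\frac{\tau P}{L}, \tag{3.7}$$
$$0<Q\leqslant\tau(1-\alpha),\qquad U>0,\qquad\sqrt U+\sqrt{QW}\geqslant1. \tag{3.8}$$

*Proof.* Here $P\geqslant0$ and $\delta\geqslant0$. By (3.5),
$$R=\frac{P}{2-t}+\frac{\delta}{1+p},$$
which gives the lower bound in (3.7). The upper bound follows from $L+2\varepsilon t=\tau(2-t)$:
$$R\leqslant\frac{P}{2-t}+\frac\delta p=\frac{P}{2-t}\cdot\frac{L+2\varepsilon t}{L}=\frac{\tau P}{L}.$$

Next, we have the identities
$$P+t(2-2\varepsilon-t)=2L,\qquad(2-2\varepsilon-t)(6-t)=2(2-t+L)+(2-t)^2.$$
The first gives $tP\,(2-2\varepsilon-t)\leqslant L^2$. With the second, this yields $2tP\,(2-t+L)\leqslant L^2(6-t)$, which is equivalent to
$$\delta\leqslant\bar\delta:=\frac{p^2(1-p)}{1+p}.$$
Fix $p$, and regard $Q$ and $U=1-(1-p)^2-\delta-2Q$ as affine functions of $\delta\in[0,\bar\delta]$. Their values at the ends are
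$$(Q,U)=\big(p(1-p),\,p^2\big)\quad\text{and}\quad(Q,U)=\Big(\frac{p(1-p)}{(1+p)^2},\,\frac{4p^2}{(1+p)^2}\Big).$$
Hence $U>0$ and $0<Q\leqslant p(1-p)\leqslant\tau(1-\alpha)$. The function $\sqrt U+\sqrt{QW}$ is concave in $\delta$ and equals $1$ at both ends, so it is at least $1$ between them. $\square$

**Theorem 3.3.** *Let the spectrum of $A$ lie in $\Sigma$. Let $u$ be a unit vector with $u^*Q(A)u>0$, and put $\theta=u^*Au$. Then $\theta<2\tau$, and every $w$ with $\|(A-\theta I)w-u\|\leqslant\xi$ satisfies $w^*Q(A)w>0$.*

*Proof.* Put $\mu=u^*Q(A)u$ and $\theta=\tau(1+y)$. Since $R\geqslant0$ on $\Sigma$,
$$0<\mu\leqslant\ell(\theta)=g\tau\,[1-(1+\nu^2)y].$$
Together with $\theta\geqslant0$ this gives $-1\leqslant y<1$, so $\theta<2\tau$. Define
$$\rho=\frac{b-\theta}{\beta}=1-(1-2\nu)y\in(0,2),\qquad N(t)=(t-\theta)^2+\rho^2Q(t),\qquad F(t)=\frac{(t-\theta)^2}{N(t)}.$$
It suffices to prove
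$$N>0\ \text{ on }\Sigma,\qquad u^*F(A)u<1-\xi^2. \tag{3.9}$$
Indeed, $v=(A-\theta I)w$ is nonzero, and $u$ is within distance $\xi$ of its span. So (3.9) and the Cauchy–Schwarz inequality give
$$(1-\xi^2)\|v\|^2\leqslant|u^*v|^2\leqslant u^*F(A)u\cdot w^*N(A)w<(1-\xi^2)\big(\|v\|^2+\rho^2w^*Q(A)w\big),$$
whence $w^*Q(A)w>0$. We prove (3.9) in three steps.

*Step 1: a bound for $F$ on $[0,a]$.* Here $N>0$ because $Q>0$. By (3.8) and the Cauchy–Schwarz inequality,
$$(t-\theta)^2\leqslant\Big(|t-\theta|\sqrt U+\rho\sqrt Q\cdot\frac{|t-\theta|\sqrt W}{\rho}\Big)^2\leqslant N\Big(U+\frac{(t-\theta)^2W}{\rho^2}\Big).$$
Thus $F\leqslant U+(t-\theta)^2W/\rho^2$.

Let $h$ be the affine function that agrees with $(t-\theta)^2W(t)$ at $a$ and $b$. Their difference is a cubic divided by $L$, and it vanishes at $a$ and $b$. Therefore
$$(t-\theta)^2W(t)=h(t)+\frac{P(t)}{1-\varepsilon}\Big(\varepsilon-\frac{L(\theta)^2}{g\tau L(t)}\Big). \tag{3.10}$$
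The first constant in the parentheses is found by letting $t\to\infty$. The second is found at the zero $t_0=2\tau/(1-\varepsilon)$ of $L$, where
$$t_0-\theta=\frac{L(\theta)}{1-\varepsilon},\qquad6-t_0=\frac4{1-\varepsilon},\qquad P(t_0)=-\frac{4\varepsilon g\tau}{(1-\varepsilon)^2}.$$
By (3.7), $P\leqslant2R$ and $P/L\geqslant R/\tau$. Also $L(\theta)=\tau[g-(1-\varepsilon)y]>0$. So (3.10) yields $(t-\theta)^2W\leqslant h-\eta R$, where
$$\eta=\frac1{1-\varepsilon}\Big(\frac{L(\theta)^2}{g\tau^2}-2\varepsilon\Big)=(1-y)^2-2\nu^2y^2.$$
Since $U=1-E-2\ell+2R$, we obtain on $[0,a]$
$$F\leqslant H+\Big(2-\frac{\eta}{\rho^2}\Big)R,\qquad H:=1-E-2\ell+\frac h{\rho^2}. \tag{3.11}$$
Note that $H$ is affine.

*Step 2: the same bound on $[b,\infty)$.* Here $R=0$, so we must show $N>0$ and $F\leqslant H$. At $a$ and $b$, (3.4) and (3.5) give $1-E-2\ell=p^2$. Using $b-\theta=\rho\beta$ and $a-\theta=\alpha[1-(1+2\nu)y]$, we find
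$$H(b)=\beta,\qquad H(a)=\alpha-\frac{8\alpha(1-\alpha)\nu y(1-y)}{\rho^2}.$$
As $b-a=\beta-\alpha=4g\nu$, the slope of $H$ is
$$\gamma=1-\frac{2(1-\alpha)(1-y)(\rho-1)}{\rho^2}.$$
We have $0<1-y\leqslant2$, $(\rho-1)/\rho^2\leqslant1/4$ and $(\rho-1)/\rho\leqslant1/2$. Hence $\gamma\geqslant\alpha>0$ and $\rho(1-\gamma)\leqslant2(1-\alpha)$. With $q=1+2\varepsilon$, it follows that
$$\rho(q-\gamma)\leqslant4\varepsilon+2(1-\alpha)=2(\beta-1). \tag{3.12}$$
Moreover $q=g(1+\nu^2)<\beta$, so $2\beta-q\rho>0$. For $t=b+\sigma$ with $\sigma\geqslant0$, we therefore have
$$N=\rho^2\beta+\rho(2\beta-q\rho)\sigma+\sigma^2>0$$
and
$$HN-(t-\theta)^2=\rho\beta\,[2(\beta-1)-\rho(q-\gamma)]\,\sigma+[\beta-1+\gamma\rho(2\beta-q\rho)]\,\sigma^2+\gamma\sigma^3.$$
By (3.12) all three coefficients are nonnegative. So (3.11) holds on all of $\Sigma$.

*Step 3: averaging.* We have $u^*H(A)u=H(\theta)$, $u^*R(A)u=\ell(\theta)-\mu$ and $E(\theta)=\xi^2+2\varepsilon\tau y$. Hence (3.11) gives
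$$u^*F(A)u\leqslant1-\xi^2-2\varepsilon\tau y+\frac{h(\theta)-\eta\,\ell(\theta)}{\rho^2}-\Big(2-\frac\eta{\rho^2}\Big)\mu. \tag{3.13}$$
Setting $t=\theta$ in (3.10) shows that
$$h(\theta)=P(\theta)\Big(1-\frac yg\Big)=g\tau\,[(1-y)^2-4\nu^2y^2]\,[1-(1-\nu^2)y].$$
Therefore
$$h(\theta)-\eta\,\ell(\theta)=2\varepsilon\tau y\,[1-3y+(2-3\nu^2)y^2].$$
Substituting this in (3.13), we arrive at
$$\rho^2\big(1-\xi^2-u^*F(A)u\big)\geqslant2\varepsilon\tau y^2\,[(1+4\nu)(1-y)+7\nu^2y]+(2\rho^2-\eta)\mu. \tag{3.14}$$

If $0\leqslant y<1$, the first term on the right is nonnegative. The second is positive, because $\eta\leqslant(1-y)^2\leqslant\rho^2$ and $\mu>0$.

If $y<0$, the square bracket in (3.14) is at least $1+4\nu$, since $7\nu^2<1+4\nu$. Furthermore,
$$2\rho^2-\eta=[1-(1-4\nu)y]^2-6\nu^2y^2\geqslant-6\nu^2y^2,$$
and (3.8) gives $0<\mu\leqslant\tau(1-\alpha)=g\tau\nu(2-\nu)<2g\tau\nu$. Using $\varepsilon=g\nu^2$, the right side of (3.14) is at least
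$$2g\tau\nu^2y^2(1+4\nu-6\nu)>0.$$
This proves (3.9) in both cases. $\square$

Theorems 3.1 and 3.3 together give the main result.

**Theorem 3.4.** *Let $0<\xi<1$.*

(a) *Let $2\leqslant j<n$ and $\lambda_j<\lambda_{j+1}$. There is a $\xi$-run that starts in $\mathcal X_j$ and converges to an eigenvalue larger than $\lambda_j$ if and only if*
$$\lambda_{j+1}-\lambda<G(\xi)(\lambda_j-\lambda). \tag{3.15}$$
*If* (3.15) *fails, there is an open cone containing $\mathcal X_j\setminus\{0\}$ that no $\xi$-run can leave, and every run in it satisfies*
$$\theta_k<\lambda+\frac{1+2\nu}{1+\nu}(\lambda_j-\lambda)<\lambda_{j+1}. \tag{3.16}$$

(b) *Let $J$ be the least $j\in\{2,\ldots,n-1\}$ for which* (3.15) *fails, and let $J=n$ if there is none. Let $u_1=x\cos\phi_1+x_2\sin\phi_1$ with $|\cos2\phi_1|<\xi$. Then the eigenvalues to which a $\xi$-run from $u_1$ can converge are exactly $\lambda_1,\ldots,\lambda_J$.*

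*Proof.* (a) If (3.15) holds, Theorem 3.1 gives a run from $(x+x_j)/\sqrt2$ that converges to $\lambda_{j+1}$.

If (3.15) fails, the matrix $\hat A=a(A-\lambda I)/(\lambda_j-\lambda)$ has the same runs as $A$, and its spectrum lies in $\Sigma$ by (3.2). The open cone $\{u:u^*Q(\hat A)u>0\}$ contains $\mathcal X_j\setminus\{0\}$, since $Q>0$ on $[0,a]$. By Theorem 3.3 a run cannot leave this cone, and in it $u_k^*\hat Au_k<2\tau$. As $2\tau/a=(1+2\nu)/(1+\nu)<G(\xi)$, we get (3.16). This excludes convergence to $\lambda_{j+1},\ldots,\lambda_n$.

(b) Theorem 3.1 provides runs that converge to $\lambda_2,\ldots,\lambda_J$. Part (a) excludes the larger eigenvalues, since $u_1\in\mathcal X_J$. To reach $\lambda_1$, use case (i) in the proof of Theorem 3.1 to move $\phi$ below $\pi/4$. Then take exact steps, for which $\tan\phi_{k+1}=\tan^3\phi_k$. $\square$

If $0<\cos2\phi_1<\xi$ in part (b), then $\theta_1<(\lambda+\lambda_2)/2$ and the exact RQI converges to $\lambda$. All other limits are then caused by the inner residuals. For these starting vectors, $\lambda_2$ is the only possible wrong eigenvalue precisely when every larger eigenvalue lies at distance at least $G(\xi)(\lambda_2-\lambda)$ from $\lambda$. The confinement (3.16) is asserted only for runs in the cone.

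### 3.3 Examples

Table 1 lists rounded values of the closed forms (2.3) and (3.1).

**Table 1** The two thresholds

| $\xi$ | 0.01 | 0.1 | 0.5 | 0.99 |
|---|---|---|---|---|
| $c_*(\xi)$ | 0.715 | 0.787 | 1.114 | 1.531 |
| $G(\xi)$ | 1.014 | 1.153 | 2.262 | 118.4 |

#### 3.3.1 Example 1

Take $\xi=0.1$, $n\geqslant3$ and $u_1=\sqrt{0.54}\,x_1+\sqrt{0.46}\,x_2$. The exact RQI takes this vector to $x_1$. Note that $8/7<G(0.1)<7/6$.

For $A=\operatorname{diag}(0,7,8,\ldots,n+5)$, every eigenvalue is the limit of some $\xi$-run from $u_1$, however large $n$ is. The wrong limits are reached while the uniform positiveness condition holds with $c=0.1$, ten times the value suggested in [4].

For $A=\operatorname{diag}(0,6,7,\ldots,n+4)$, only $0$ and $6$ can be reached from $u_1$, whichever inner solver is used.

#### 3.3.2 Example 2

Let $n\geqslant3$ and $0<\xi<1$. By Theorem 3.4(a), any eigenvalue reached from $\mathcal X_2$ lies at distance less than $G(\xi)^{n-2}(\lambda_2-\lambda)$ from $\lambda$. This bound is best possible. For $1<\zeta<G(\xi)$ and
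$$A=\operatorname{diag}(0,1,\zeta,\ldots,\zeta^{n-2}),$$
Theorem 3.1 gives a run from $\mathcal X_2$ with $\theta_1<1/2$ that converges to $\zeta^{n-2}$. So for every fixed tolerance, the worst distance of misconvergence, measured in units of $\lambda_2-\lambda$, grows exponentially with the order of the matrix.
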